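\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eC}{\mathsf{C}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\eF}{\mathsf{F}}
\newcommand{\eG}{\mathsf{G}}
\newcommand{\eJ}{\mathsf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
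\newcommand{\oh}{\overline{h}}
\newcommand{\uh}{\underline{h}}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}
\numberwithin{equation}{section}

\begin{document}

\title{Opportunity Processes and the Long-Run Comparison of Finite-State Markets under Learning and Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare incomplete markets for investors who do not know which of finitely many models generates the data, and who may hold a set of priors within each model. The markets are event trees with finitely many one-period types. The long-run comparison is governed by the growth rates of minimal multivariate R\'enyi divergences. Without ambiguity, these come from the opportunity processes of power utility and power shortfall problems, weighted by products of powers of likelihood ratios, and from their limits. If all lower rates of one market strictly exceed the upper rates of another, then beyond a horizon independent of preferences, every plan in the second market is matched in all models at once by a plan in the first. When upper and lower rates agree, as for i.i.d.\ periods and a class of factor models, the weak inequalities are necessary. In statistical terms, this extends the large-sample Blackwell comparison to any finite number of convex composite hypotheses with an adaptive adversary. The proof rests on a Liouville theorem for convex functions.
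\end{abstract}

\section{Introduction}

We consider two incomplete markets and ask when the first is better than the second for \emph{every} risk-averse investor, including those who have to learn the true model while they trade. For a power utility random field $D\,x^p/p$, the quality of a market is summarized by the \emph{opportunity process} $L$. Nutz~\cite{Nutz} developed its general theory, identified it with a power of the dual value process, and used it to compare nested sets of investment opportunities. Such problems are tractable because they are homogeneous. Our aim is to determine how much they reveal about all the other problems.

For event trees with finitely many one-period types and finitely many candidate models, we show that homogeneous problems control the long-run comparison. If a market has strictly larger growth rates for all of them, limiting cases included, then at long horizons it can reproduce any plan from the other market at no greater cost and with no smaller utility in any model. The horizon does not depend on the investor, and the new plan does not depend on the unknown model. When the rates are well defined, the corresponding weak inequalities are necessary. The weight $D$ is essential: it must run through products of powers of the likelihood ratios of the models. Indeed, a market can be better for everybody in each model separately and yet be worse, at every horizon, for an ordinary Bayesian investor (Example~\ref{ex:learning}).

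Our proofs treat pricing measures and priors symmetrically, so the result is also a theorem on the comparison of statistical experiments. For simple hypotheses and i.i.d.\ data, large-sample Blackwell dominance was characterized, up to ties, by Mu, Pomatto, Strack and Tamuz~\cite{MPST} for two hypotheses and by Farooq, Fritz, Haapasalo and Tomamichel~\cite{FFHT} for finitely many. Here each hypothesis is a convex set of transition laws, from which an adversary chooses after seeing the past, and the sets may depend on the history. This problem cannot be reduced to a least favorable simple experiment (Example~\ref{ex:nonconvex}). Instead, we construct a linear operator which intertwines two nonlinear dynamic programming operators. Its existence is dual to a Liouville theorem, which we prove by a fixed point argument. The method does not use the algebraic machinery of~\cite{FFHT} and gives a new proof in their setting as well. It gives no bound on the horizon and does not decide ties, and we do not treat continuous time.

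Section~\ref{se:problem} describes markets and investors. The growth rates and the main theorem are presented in Section~\ref{se:profile}, and Section~\ref{se:dual} translates the problem into its dual form. The intertwining operator is constructed in Section~\ref{se:catalyst}, and the proof is completed in Section~\ref{se:proof}. Section~\ref{se:applications} derives the exchange rate between two markets and all additive measures of market quality. An approximation lemma is deferred to the appendix.

\section{The Comparison Problem}\label{se:problem}

\paragraph{Event Tree.}
We fix $d\geq1$ and set $I=\{0,1,\dots,d\}$. Time is discrete and information is described by a rooted tree in which each node has a finite, nonempty set of successors. Each node $v$ carries compact convex sets $\cP_i(v)$, $i\in I$, of probability vectors on its successors, and each of these sets contains a strictly positive vector. The family $(\cP_i(v))_{i\in I}$, up to a relabeling of the successors, is the \emph{type} of $v$. Our \textbf{standing assumption} is that only finitely many types occur; which one occurs may depend on the entire history. We call such a structure a \emph{market}.

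Choosing an element of $\cP_i(\cdot)$ at every node determines a law for the $n$ steps following $v$. The set $\cP_i^n(v)$ of these laws is compact and convex. We omit $v$ when it is the root. Note that grouping $N$ periods into one again yields a market.

\paragraph{Prices and Beliefs.}
The index $0$ stands for prices. The \emph{cost} of a claim $c$ paid at time $n$ is
\[
  \max_{Q\in\cP_0^n}E_Q[c].
\]
If finitely many assets are traded without arbitrage at zero interest, we take for $\cP_0(v)$ the one-period martingale measures, and the cost is the usual superreplication price.

The indices $\theta\in\{1,\dots,d\}$ label the candidate models. One of them is in force throughout, but the investor observes only the path. The set $\cP_\theta^n$ describes ambiguity within model $\theta$, in the spirit of Epstein and Schneider~\cite{EpsteinSchneider}. We say that there is \emph{no ambiguity} if $\cP_1(v),\dots,\cP_d(v)$ are always singletons.

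\paragraph{Investors.}
An \emph{investor} consists of a convex set $\cO\subseteq\R\times\R^m$, for some $m\geq0$, and concave functions $U_1,\dots,U_d:\cO\to\R$. A point $(c,a)\in\cO$ comprises terminal wealth $c$ and a terminal decision $a$. A \emph{plan} with horizon $n$ assigns a point of $\cO$ to each path of length $n$. Its cost is the cost of $c$, and its \emph{value in model $\theta$} is
\[
  \min_{P\in\cP_\theta^n}E_P[U_\theta(c,a)].
\]
The case $m=0$ is utility from terminal wealth. The decision $a$ allows the investor to act on what she has learned about $\theta$.

\begin{Def}\label{de:dominance}
  Let $A$ and $B$ be markets with the same index set $I$. We write $A_{n'}\succeq B_n$ if, for every investor and every plan in $B$ with horizon $n$, there is a plan in $A$ with horizon $n'$ whose cost is no greater and whose value is no smaller in any model.
\end{Def}

The relation persists if $n'$ is increased or $n$ is decreased. It implies that $A$ is preferred under any increasing aggregation of the $d$ values, for instance under a Bayesian prior on $\theta$ or under the worst case over $\theta$.

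\section{The Opportunity Profile}\label{se:profile}

An \emph{experiment} is a family $\eE=(P_i)_{i\in I}$ of probability vectors on a finite set $\Omega$. It is \emph{positive} if $P_i(\omega)>0$ for all $i$ and $\omega$. The elements of
\[
  \cE^n(v):=\prod_{i\in I}\cP_i^n(v)
\]
are experiments, called the \emph{$n$-step selections} at $v$.

For a strictly positive law $P$, let $M^P_\lambda(Y):=\lambda^{-1}\log E_P[e^{\lambda Y}]$, with the limiting cases $M^P_0(Y):=E_P[Y]$ and $M^P_\infty(Y):=\max Y$. Let $\Sigma$ be the compact space of triplets $\sigma=(k,\gamma,\lambda)$ where $k\in I$, $\gamma$ is a probability vector on $I$ with $\gamma_k=0$, and $\lambda\in[-d/(d+1),\infty]$. For a positive experiment we define
\begin{equation}\label{eq:renyi}
  R_\sigma(\eE):=M_\lambda^{P_k}(X),\qquad X:=\sum_{j}\gamma_j\log\frac{P_k}{P_j}.
\end{equation}
Write $e_k$ for the $k$th unit vector. If $\lambda\notin\{0,\infty\}$, then
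\begin{equation}\label{eq:alpha}
  R_\sigma(\eE)=\frac1\lambda\log\sum_\omega\prod_{i\in I}P_i(\omega)^{\alpha_i},
  \qquad \alpha:=(1+\lambda)e_k-\lambda\gamma.
\end{equation}
Among the vectors $\alpha\notin\{e_0,\dots,e_d\}$ with $\sum_i\alpha_i=1$, the values $\lambda<0$ produce exactly those with nonnegative entries, and the values $\lambda>0$ those with a single positive entry. Up to normalization, the $R_\sigma$ are the multivariate R\'enyi divergences of~\cite{FFHT} and their limits. They are nonnegative, nondecreasing in $\lambda$ and additive under independent products. For fixed $\Omega$, they are jointly continuous in $\sigma$ and the positive experiment $\eE$.

The \emph{opportunity profile} of a market is
\[
  H_n(v,\sigma):=\inf\big\{R_\sigma(\eE):\ \eE\in\cE^n(v)\text{ positive}\big\}.
\]
It is continuous in $\sigma$ by Lemma~\ref{le:noise}. The tower property of $M_\lambda$ gives
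\begin{equation}\label{eq:DP}
  H_{n+m}(v,\sigma)=\inf_{\eE\in\cE^n(v)\text{ positive}} M_\lambda^{P_k}\big(X+H_m(\cdot,\sigma)\big).
\end{equation}
Since there are finitely many subtrees of depth $n$, the functions
\[
  \oH_n:=\max_vH_n(v,\cdot),\qquad \uH_n:=\min_vH_n(v,\cdot)
\]
are continuous on $\Sigma$. By~\eqref{eq:DP} they are subadditive and superadditive in $n$, respectively. Hence we can define the \emph{upper and lower rates}
\[
  \oh:=\lim_n\frac{\oH_n}{n}=\inf_n\frac{\oH_n}{n},\qquad
  \uh:=\lim_n\frac{\uH_n}{n}=\sup_n\frac{\uH_n}{n}.
\]
If they coincide, we say that the market \emph{has the rate} $h:=\oh=\uh$. A market with a single type has the rate $h=H_1$. Further examples are given in Lemma~\ref{le:factor}.

The next remark explains the terminology; it is not used in the proofs.

\begin{Remark}\label{rk:L}
  Suppose that there is no ambiguity and let $P_1,\dots,P_d$ be the laws of the first $n$ steps. Let $\lambda\notin\{0,\infty\}$ and $q:=\alpha_0\neq0$, and set
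  \[
    p:=\frac{q}{q-1},\qquad D:=\prod_{\theta=1}^d\Big(\frac{dP_\theta}{dP_1}\Big)^{\alpha_\theta/(1-q)}.
  \]
  The sum in~\eqref{eq:alpha} equals $E_{P_1}[D^{1-q}Z^q]$, where $Z=dP_0/dP_1$. For $q<1$, its extremum over the martingale measures is the initial value of the dual opportunity process for the utility $D\,x^p/p$. Thus \cite[Propositions~4.3 and~4.4]{Nutz} yield, at the root,
  \[
    H_n(\sigma)=\frac{1-q}{\lambda}\,\log L_0 ,
  \]
  where $L$ is the opportunity process of that utility. For $q>1$ the same formula holds with $L_0=\min E_{P_1}[D\,((1-c)^+)^p]$, the minimum being over claims of cost at most zero. For $p=2$ this is a one-sided analogue of the mean-variance opportunity process of \v{C}ern\'y and Kallsen~\cite{CernyKallsen}. The remaining points of $\Sigma$ are limits of these. They include logarithmic and exponential utility, and the divergences among the models alone.
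\end{Remark}

We can now state the main result.

\begin{Thm}\label{th:main}
  Let $A$ and $B$ be markets with the same index set and let $\varrho>0$.
  \begin{enumerate}
    \item If $\oh^B(\sigma)<\varrho\,\uh^A(\sigma)$ for all $\sigma\in\Sigma$, there exists $n_0$ such that $A_{n'}\succeq B_n$ whenever $n\geq n_0$ and $n'\geq\varrho n$.
    \item If $A_{\lceil\varrho n\rceil}\succeq B_n$ for infinitely many $n$, then $\uh^B\leq\varrho\,\oh^A$ on $\Sigma$.
  \end{enumerate}
  In particular, if both markets have rates, then $h^A>h^B$ on $\Sigma$ is sufficient, and $h^A\geq h^B$ is necessary, for $A_n\succeq B_n$ to hold for all large $n$.
\end{Thm}

When there is a single type and all the sets $\cP_i$ are singletons, this is the large-sample theorem of~\cite{FFHT}, and for $d=1$ that of~\cite{MPST} for finite experiments. The proof in~\cite{FFHT} applies a Vergleichsstellensatz of Fritz~\cite{Fritz} to a commutative semiring built from such experiments. That approach has been extended to certain unequal supports by Verhagen, Tomamichel and Haapasalo~\cite{VTH} and to continuous sample spaces by Haapasalo~\cite{Haapasalo}; these two extensions concern simple hypotheses and are not contained in our theorem. For two composite hypotheses with an adaptive adversary, Brand\~ao, Harrow, Lee and Peres~\cite{BHLP} determined optimal error exponents of tests. Bunth and Vrana~\cite{BunthVrana} studied an asymptotic submajorization order in which the composite hypothesis consists of finitely many i.i.d.\ sources.

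The following example shows that the comparison cannot be carried out model by model.

\begin{Example}\label{ex:learning}
  Let $d=2$. Both markets are binomial with i.i.d.\ periods and risk-neutral probability $1/2$. In $A$, the probability of an upward move is $3/4$ in model~1 and $1/4$ in model~2. In $B$, it is $7/10$ in both models. If the model is known, then $B$ can be obtained from $A$ by flipping moves at random, and so $A$ dominates $B$ at every horizon (Proposition~\ref{pr:duality} below). Moreover, $A$ reveals the model exponentially fast, whereas $B$ reveals nothing.

  Consider, however, a Bayesian with zero capital, prior $(1/2,1/2)$ and loss $((1-c)^+)^2$. With $\bar P=(P_1+P_2)/2$, her minimal expected loss is $(\sum_\omega Q(\omega)^2/\bar P(\omega))^{-1}$ by the Cauchy--Schwarz inequality. In $B$ this equals $0.84^n$. In $A$ we have $\bar P\geq\sqrt{P_1P_2}=(\sqrt3/4)^n$, so the loss is at least $(\sqrt3/2)^n>0.86^n$. She strictly prefers $B$ at every horizon. The responsible point of $\Sigma$ has $\alpha=(2,-\frac12,-\frac12)$, which corresponds to the weight $D=(dP_2/dP_1)^{1/2}$.
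\end{Example}

\section{Relation to the Comparison of Experiments}\label{se:dual}

A function is \emph{sublinear} if it is convex and positively homogeneous. Let $\cK$ be the cone of Lipschitz sublinear functions on $[0,\infty)^I$; these are the restrictions of support functions of compact convex sets. Products of vectors are taken componentwise, and $\one=(1,\dots,1)$. With $P(\omega):=(P_i(\omega))_{i\in I}$, an experiment acts on positively homogeneous functions by
\[
  \eE f(x):=\sum_\omega f\big(xP(\omega)\big).
\]
These operators are linear and monotone, preserve $\cK$ and fix the linear functions. They commute, and $\eE\eF$ is the operator of the independent product.

We write $\eF\preceq\eE$ if $\eF$ is a \emph{garbling} of $\eE$, i.e., its image under a Markov kernel that does not depend on $i$. By Blackwell's theorem~\cite{Blackwell}, this holds if and only if $\eF f(\one)\leq\eE f(\one)$ for all $f\in\cK$, and then $\eF f\leq\eE f$ everywhere. All minimax arguments below use Sion's theorem~\cite{Sion}.

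\begin{Prop}\label{pr:duality}
  The following are equivalent:
  \begin{enumerate}
    \item $A_{n'}\succeq B_n$.
    \item $\min_{\eF\in\cE^n_B}\eF f(\one)\leq\min_{\eE\in\cE^{n'}_A}\eE f(\one)$ for all $f\in\cK$.
    \item For every $\eE\in\cE^{n'}_A$ there exists $\eF\in\cE^n_B$ with $\eF\preceq\eE$.
  \end{enumerate}
\end{Prop}

\begin{proof}
  We set $U_0(c,a):=-c$, so that minus the cost of a plan is its ``value in model $0$''.

  (i) implies (ii): Write $f(x)=\max_{u\in K}x\cdot u$ with $K\subseteq\R^I$ compact and convex. Consider the investor with $\cO=\{(c,a):(-c,a)\in K\}$ and $U_\theta(c,a)=a_\theta$. Her plans are the maps $u$ with values in $K$. By the minimax theorem, the maximal sum of the $d+1$ values is
  \[
    \max_u\min_{\eE}\sum_\omega P(\omega)\cdot u(\omega)=\min_{\eE}\eE f(\one).
  \]

  (ii) implies (iii): Fix $\eE$. The expression $\eF f(\one)-\eE f(\one)$ is linear in $f$, and convex and continuous in $\eF$ on the compact convex set $\cE^n_B$. By (ii) and the minimax theorem, one $\eF$ makes it nonpositive for all $f\in\cK$.

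  (iii) implies (i): Let $b$ be a plan in $B$ with values $g_i$, $i\in I$. For a Markov kernel $K$ from the paths of $A$ to those of $B$, consider
  \[
    \sum_{i\in I}x_i\big(E_{P_i}[K(U_i\circ b)]-g_i\big),
  \]
  where $x$ is a probability vector on $I$ and $(P_i)\in\cE^{n'}_A$. This is affine in $K$ and linear in $(x_iP_i)_{i\in I}$, and both variables range over compact convex sets. By (iii), for each $(x_iP_i)$ some $K$ makes it nonnegative. Hence a single $K$ does so for all $(x_iP_i)$. By Jensen's inequality, the plan $Kb$ has values at least $g_i$.
\end{proof}

\begin{Remark}
  Suppose that there is no ambiguity and $A_{n'}\succeq B_n$. In the last step we may then restrict $K$ to the compact convex set of kernels with $P^A_\theta K=P^B_\theta$ for $\theta=1,\dots,d$. Thus, for each claim $c$ in $B$, there is a single claim $Kc$ in $A$ which costs no more and dominates $c$ in the second-order sense in every model.
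\end{Remark}

For $\sigma\in\Sigma$ with $\lambda<\infty$ and $x\in(0,\infty)^I$, let
\begin{equation}\label{eq:fsigma}
  f_\sigma(x):=
  \begin{cases}
    \lambda^{-1}\big(\prod_ix_i^{\alpha_i}-x_k\big)&\text{if }\lambda\neq0,\\[2pt]
    x_k\sum_j\gamma_j\log(x_k/x_j)&\text{if }\lambda=0.
  \end{cases}
\end{equation}
This function is sublinear, and $\eE f_\sigma(\one)$ is a continuous, strictly increasing function of $R_\sigma(\eE)$. Hence $R_\sigma$ is monotone with respect to $\preceq$ on positive experiments. This extends to $\lambda=\infty$ by continuity.

We denote by $\eE^{(\eps)}$ the garbling of $\eE$ in which the outcome is replaced, with probability $\eps\in(0,1)$, by a uniformly distributed one. It is positive.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
  Let $A_{n'}\succeq B_n$ and let $\eE\in\cE^{n'}_A$ be positive. Take $\eF\in\cE_B^n$ with $\eF\preceq\eE$. Then $R_\sigma(\eF^{(\eps)})\leq R_\sigma(\eE)$ for all $\eps$, and Lemma~\ref{le:noise} yields $H^B_n(\sigma)\leq R_\sigma(\eE)$. Therefore $\uH^B_n\leq\oH^A_{n'}$. Divide by $n$ and pass to the limit.
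\end{proof}

One might try to prove part~(i) by choosing a least favorable selection, in the manner of Huber and Strassen~\cite{HuberStrassen}, and applying the theorem for simple experiments. In general, no such selection exists even asymptotically.

\begin{Example}\label{ex:nonconvex}
  Let $d=1$ and consider the single type with $\cP_1=\{(\frac12,\frac14,\frac14)\}$ and $\cP_0=\{(1-a,\frac{3a}4,\frac a4):a\in[0,1]\}$. This is a trinomial model with returns proportional to $(0,-1,3)$. For $\sigma=(0,e_1,\lambda)$ with $0<\lambda<\infty$, minimizing over $a$ gives $h(\sigma)=\psi(r(\lambda))$, where
  \[
    \psi(r)=-\log\frac{1+e^{-r}}2,\qquad
    r(\lambda)=\frac1\lambda\log\Big(\tfrac34\big(\tfrac32\big)^\lambda+\tfrac14\big(\tfrac12\big)^\lambda\Big).
  \]
  Since $\psi''<0$, we have $\lambda h(\sigma)=c_1\lambda+c_2-c_3/\lambda+O(\lambda^{-2})$ with $c_3>0$ as $\lambda\to\infty$. This function approaches its asymptote from below and so is not convex. On the other hand, $\lambda\mapsto\lambda R_\sigma(\eE)$ is convex for every positive experiment. Hence $h$ is not the limit of $R(\eE_n)/n$ for any sequence of positive experiments.
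\end{Example}

\section{Construction of a Catalyst}\label{se:catalyst}

A \emph{catalyst} is a finite measure $\eG$ with compact support in $(0,\infty)^I$ and $\int z\,\eG(dz)=\one$. It acts by
\[
  \eG f(x):=\int f(xz)\,\eG(dz).
\]
Positive experiments are catalysts, compositions of catalysts are catalysts, and catalysts commute with each other and with experiments. For $f\in\cK$ we have $\eG f\in\cK$ and $\eG f\geq f$. The name comes from the theory of majorization, where an auxiliary experiment is added to both sides of a comparison; see~\cite[Proposition~4]{MPST}. Here its outcome will also decide which selection is used on one side.

\subsection{A Liouville Theorem}

In this subsection we fix positive experiments $\eC,\eF_1,\dots,\eF_r$ with
\begin{equation}\label{eq:gap}
  \min_jR_\sigma(\eF_j)<R_\sigma(\eC)\quad\text{for all }\sigma\in\Sigma,
\end{equation}
and we study sublinear functions $f:(0,\infty)^I\to\R$ satisfying
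\begin{equation}\label{eq:sub}
  \eC f\leq\eF_jf,\qquad j=1,\dots,r.
\end{equation}
Let $V:=\{t\in\R^I:\sum_it_i=0\}$ with the Euclidean norm. Every ray in $(0,\infty)^I$ contains exactly one point $e^t$ with $t\in V$. We set
\[
  \Gamma(a):=\{e^t:\,t\in V,\ |t|\leq a\},\qquad \|f\|_a:=\max_{\Gamma(a)}|f|.
\]
The points of $\Sigma$ with $\lambda=\infty$ yield a growth bound.

\begin{Lemma}\label{le:growth}
  There are constants $a_0,\ell>0$ and $c\geq1$ with the following property. If $a\geq a_0$ and $f\geq0$ is sublinear and satisfies~\eqref{eq:sub} on $\Gamma(a+\ell)$, then $\|f\|_a\leq c^a\|f\|_{a_0}$.
\end{Lemma}

\begin{proof}
  Write the vectors $P(\omega)$ of $\eC$ as $m(\omega)e^{t(\omega)}$ with $m(\omega)>0$ and $t(\omega)\in V$, and those of $\eF_j$ as $m_j(\omega)e^{t_j(\omega)}$. We shall take $\ell\geq\max_\omega|t(\omega)|$. We claim that for each unit vector $u\in V$ there are finitely many $c_l>0$ and $y_l\in V$, independent of $f$ and $a$, such that $u\cdot y_l<0$ and
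  \begin{equation}\label{eq:step}
    f(e^s)\leq\sum_lc_l\,f(e^{s+y_l})\quad\text{for all }s\in V,\ |s|\leq a.
  \end{equation}

  Suppose first that $u$ has a single positive entry $u_k$, so that $u=u_k(e_k-\gamma)$ for some $\gamma$. Then~\eqref{eq:gap} for $\sigma=(k,\gamma,\infty)$ provides $j$ and an outcome $\omega^*$ of $\eC$ with $u\cdot t_j(\omega)<u\cdot t(\omega^*)$ for all $\omega$. We evaluate~\eqref{eq:sub} at $e^{s-t(\omega^*)}$ and use $f\geq0$ to get
  \[
    m(\omega^*)f(e^s)\leq\sum_\omega m_j(\omega)f\big(e^{s+t_j(\omega)-t(\omega^*)}\big),
  \]
  which is of the form~\eqref{eq:step}.

  Otherwise $u$ has two positive entries $u_k$ and $u_{k'}$. Let $z_k=\eta$, $z_{k'}=1-\eta$ and $z_i=1/2$ for all other $i$, and let $z'=\one-z$. For small $\eta>0$, both $u\cdot\log z$ and $u\cdot\log z'$ are negative. Now $f(e^s)\leq f(e^sz)+f(e^sz')$ is of the form~\eqref{eq:step}, by homogeneity. This proves the claim.

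  The unit sphere of $V$ is compact, so finitely many of these inequalities suffice. Thus there are $\delta,\ell>0$ and $\kappa\geq1$ such that for each $u$ we can achieve $u\cdot y_l\leq-2\delta$, $|y_l|\leq\ell$ and $\sum_lc_l\leq\kappa$. If $|s|\geq\ell^2/(2\delta)$ and $u=s/|s|$, then
  \[
    |s+y_l|\leq|s|+u\cdot y_l+\frac{\ell^2}{2|s|}\leq|s|-\delta.
  \]
  With $a_0:=\delta+\ell^2/(2\delta)$, it follows that $\|f\|_b\leq\kappa\|f\|_{b-\delta}$ for $a_0\leq b\leq a$. Iteration gives the result with $c=\kappa^{1/\delta}$.
\end{proof}

The points with $\lambda<\infty$ exclude nontrivial solutions. We find an eigenfunction of the translations in a translation-invariant cone. This idea is classical in the study of positive harmonic functions on groups; see Choquet and Deny~\cite{ChoquetDeny} and Conze and Guivarc'h~\cite{ConzeGuivarch}. Here convexity modulo linear functions takes the place of positivity.

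\begin{Thm}\label{th:liouville}
  Under~\eqref{eq:gap}, every sublinear function satisfying~\eqref{eq:sub} on $(0,\infty)^I$ is linear.
\end{Thm}

\begin{proof}
  Let $\cH$ be the convex cone of sublinear solutions of~\eqref{eq:sub} and suppose that it contains a nonlinear function. The cone is closed under locally uniform convergence and under addition of linear functions. It is invariant under the commuting operators $\tau_sf(x):=f(e^sx)$, $s\in\R^I$.

  \emph{Step 1: A compact base.} Let
  \[
    \cN:=\{f\in\cH:\ f\geq0,\ f(\one)=0,\ \|f\|_{a_0}=1\}.
  \]
  By Lemma~\ref{le:growth}, this closed family of convex functions is locally bounded, hence compact. If $f\in\cH$ is nonlinear, subtracting a supporting linear function at $\one$ gives a positive multiple of an element of $\cN$, because $\|\cdot\|_{a_0}=0$ would force the difference to vanish identically.

  Let $\mu$ be the image under $t\mapsto e^t$ of Lebesgue measure on the ball of radius $a_0$ in $V$. By permutation symmetry we can scale $\mu$ so that $\int z\,\mu(dz)=\one$. The functional $\Phi(f):=\int f\,d\mu-f(\one)$ vanishes on linear functions and is strictly positive on $\cN$. We now work in the locally convex space of continuous positively homogeneous functions modulo linear functions, and write $[f]$ for the class of $f$. The set
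  \[
    \cB:=\{[f]:\ f\in\cH,\ \Phi(f)=1\}
  \]
  is convex and nonempty. It is compact, being the image of $\cN$ under $f\mapsto[f]/\Phi(f)$.

  \emph{Step 2: A common eigenfunction.} Let $s_1,s_2,\dots$ be dense in $\R^I$. We construct $c_n>0$ such that the compact convex sets
  \[
    \cB_n:=\{[f]\in\cB:\ [\tau_{s_l}f]=c_l[f]\text{ for }l\leq n\}
  \]
  are nonempty, starting from $\cB_0=\cB$. Since the $\tau_s$ commute and preserve nonlinearity, $[f]\mapsto[\tau_{s_{n+1}}f]/\Phi(\tau_{s_{n+1}}f)$ is a continuous map of $\cB_n$ into itself. The Schauder--Tychonoff theorem yields a fixed point, and this defines $c_{n+1}$.

  Take $[f]\in\bigcap_n\cB_n$. By continuity, $[\tau_sf]=\Phi(\tau_sf)[f]$ for all $s$. The factor is positive, continuous and multiplicative in $s$, so it equals $e^{\alpha\cdot s}$ for some $\alpha\in\R^I$. Homogeneity gives $\sum_i\alpha_i=1$. Thus there are continuous functions $b_i$ such that
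  \begin{equation}\label{eq:cocycle}
    f(e^sx)=e^{\alpha\cdot s}f(x)+\sum_ib_i(s)x_i .
  \end{equation}

  \emph{Step 3: Identification.} Applying~\eqref{eq:cocycle} twice shows
  \[
    b_i(s+s')=e^{\alpha\cdot s}b_i(s')+e^{s'_i}b_i(s).
  \]
  If $\alpha\neq e_i$, the symmetry in $s$ and $s'$ implies that $b_i(s)$ is a constant multiple of $e^{s_i}-e^{\alpha\cdot s}$. If $\alpha=e_i$, then $e^{-s_i}b_i(s)$ is additive, hence linear. We set $x=\one$ in~\eqref{eq:cocycle} and conclude that, up to a linear function, either
  \[
    f(x)=\kappa\prod_ix_i^{\alpha_i}\qquad\text{or}\qquad f(x)=x_k\sum_iu_i\log x_i.
  \]
  In the first case $\kappa\neq0$ and $\alpha\notin\{e_0,\dots,e_d\}$. In the second, $u\neq0$, and $\sum_iu_i=0$ by homogeneity.

  In the first case, the Hessian $\kappa(\alpha\alpha^\top-\operatorname{diag}\alpha)$ at $\one$ is positive semidefinite. If $\kappa<0$, its diagonal shows that all $\alpha_i\in[0,1]$. If $\kappa>0$, then $\alpha$ cannot have two positive entries $\alpha_i,\alpha_j$, as we see by testing with the vector $\alpha_je_i-\alpha_ie_j$. In the second case, convexity in $x_j$ gives $u_j\leq0$ for $j\neq k$.

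  So in all cases $f$ is, up to a linear function, a positive multiple of some $f_\sigma$ from~\eqref{eq:fsigma}. Then~\eqref{eq:sub} at $\one$ states that $R_\sigma(\eC)\leq R_\sigma(\eF_j)$ for all $j$, contradicting~\eqref{eq:gap}.
\end{proof}

\begin{Cor}\label{co:catalyst}
  Under~\eqref{eq:gap}, there is a catalyst $\eG$ such that
  \[
    \eG\big(\min_j\eF_jf\big)\leq\eC\eG f\quad\text{for all }f\in\cK.
  \]
\end{Cor}

\begin{proof}
  We first show that for some $a$, no $f\in\cK$ satisfies $\eC f<\min_j\eF_jf$ on all of $\Gamma(a)$. Suppose that such a function $f_a$ exists for each $a$. We may assume $f_a\geq0$ and $f_a(\one)=0$. For large $a$ we have $\|f_a\|_{a_0}>0$, since otherwise $f_a$ vanishes on $\Gamma(a-\ell)$ by Lemma~\ref{le:growth} and the strict inequality fails at $\one$. Normalize $\|f_a\|_{a_0}=1$. By the same lemma, a subsequence converges locally uniformly to a sublinear solution $f\geq0$ of~\eqref{eq:sub} with $f(\one)=0$ and $\|f\|_{a_0}=1$. Such a function is not linear, contradicting Theorem~\ref{th:liouville}.

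  Fix $a$ as above. For each $f\in\cK$, the minimum of
  \[
    \int\big(\eF_jf(z)-\eC f(z)\big)\,\nu(dz,dj)
  \]
  over the probability measures $\nu$ on $\Gamma(a)\times\{1,\dots,r\}$ is nonpositive. By the minimax theorem, a single $\nu$ makes the integral nonpositive for all $f\in\cK$. Let $\eG$ be its first marginal. Applying the inequality to $f(x\,\cdot)\in\cK$ gives $\eG(\min_j\eF_jf)(x)\leq\eG\eC f(x)$ for all $x$. This property is preserved if $\eG$ is replaced by its image under a positive diagonal matrix, so we can achieve $\int z\,\eG(dz)=\one$.
\end{proof}

\subsection{One Catalyst for All Selections}

\begin{Prop}\label{pr:intertwine}
  Let $A$ be a market and let $\eF_1,\dots,\eF_r$ be positive experiments with $\min_jR_\sigma(\eF_j)<\uH^A_1(\sigma)$ for all $\sigma\in\Sigma$. Then there is a catalyst $\eG$ such that
  \begin{equation}\label{eq:intertwine}
    \eG\big(\min_j\eF_jf\big)\leq\eE\eG f\quad\text{for all }f\in\cK
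  \end{equation}
  and every one-step selection $\eE$ at every node of $A$.
\end{Prop}

\begin{proof}
  By Lemma~\ref{le:noise}, there is $\eps>0$ such that $\min_jR_\sigma(\eF_j)<R_\sigma(\eE^{(\eps)})$ for all $\sigma$ and all one-step selections $\eE$. As $\eE^{(\eps)}\preceq\eE$, it suffices to prove~\eqref{eq:intertwine} for the experiments $\eE^{(\eps)}$. They form a finite union of compact sets of positive experiments. Moreover, if~\eqref{eq:intertwine} holds for $\eG$ and a given experiment, it also holds for $\eG'\eG$, where $\eG'$ is any catalyst. By compactness it is thus enough to show the following: if $\eE_0=(P^0_i)$ is positive and $\min_jR(\eF_j)<R(\eE_0)$ on $\Sigma$, then some catalyst satisfies~\eqref{eq:intertwine} for all $\eE=(P_i)$ in a neighborhood of $\eE_0$.

  Let $\eJ=(J_i)$ be a positive experiment with linearly independent laws, and choose functions $\phi_i$ with $E_{J_{i'}}[\phi_i]=\delta_{ii'}$. Set $\eC:=(\eE_0\eJ)^{(\eta)}$. By additivity and joint continuity, $\min_jR(\eF_j\eJ)<R(\eC)$ on $\Sigma$ if $\eta>0$ is small. We fix such an $\eta$.

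  To an outcome $(\omega,y)$ of $\eE\eJ$ we assign the signed measure
  \[
    (1-\eta)\,\delta_{(\omega,y)}+\eta\,\mathrm{unif}+(1-\eta)\sum_i\phi_i(y)\,(P^0_i-P_i)\otimes J_i .
  \]
  It has total mass one, and it is nonnegative if $\eE$ is close enough to $\eE_0$. The resulting kernel maps $\eE\eJ$ to $\eC$, so that $\eC\preceq\eE\eJ$. Let $\eG_0$ be the catalyst of Corollary~\ref{co:catalyst} for $\eC$ and the $\eF_j\eJ$. Then $\eG:=\eG_0\eJ$ satisfies
  \[
    \eG\big(\min_j\eF_jf\big)\leq\eG_0\big(\min_j\eF_j\eJ f\big)\leq\eC\eG_0f\leq\eE\eJ\eG_0f=\eE\eG f.\qedhere
  \]
\end{proof}

\section{Proof of the Main Result}\label{se:proof}

The catalyst appears on opposite sides of the two operators in~\eqref{eq:intertwine}. Therefore the inequality can be iterated, and the catalyst has to be paid for only once.

\begin{Prop}\label{pr:lag}
  In the setting of Proposition~\ref{pr:intertwine} there is an integer $m$ with the following property. For every $n$ and all $w_0,\dots,w_n\in\cK$ such that $w_{t+1}\leq\min_j\eF_jw_t$ for $t<n$, we have
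  \[
    w_n(\one)\leq\eE w_0(\one)\quad\text{for all }\eE\in\cE_A^{n+m}.
  \]
\end{Prop}

\begin{proof}
  Let $\eG$ satisfy~\eqref{eq:intertwine}. We first find $m$ such that
  \begin{equation}\label{eq:produce}
    \eG f\leq\eE f\quad\text{for all }f\in\cK,\ \eE\in\cE^m_A(v)\text{ and all nodes }v.
  \end{equation}
  For $i\neq k$ we have $\uH_1^A(k,e_i,-1/2)>0$. Hence there is $\rho<1$ with $\sum_\omega\sqrt{P_i(\omega)P_k(\omega)}\leq\rho$ for all positive one-step selections, and by continuity for all one-step selections. For $m$-step selections the sum is then at most $\rho^m$.

  Given such a selection, partition the paths into sets $\Omega_k$, $k\in I$, such that $P_k$ is the largest of the $P_i$ on $\Omega_k$. Let $\pi_k:=(P_i(\Omega_k))_{i\in I}$. Then $\sum_k\pi_k=\one$ and $P_i(\Omega_k)\leq\rho^m$ for $i\neq k$, so $\pi_k\to e_k$ uniformly as $m\to\infty$. For large $m$, the $\pi_k$ therefore form a basis of $\R^I$ whose coordinate functionals $\xi_k$ are nonnegative on the support of $\eG$. Since $\int\xi_k\,d\eG=\xi_k(\one)=1$, sublinearity gives
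  \[
    \eG f(x)\leq\int\sum_k\xi_k(z)f(x\pi_k)\,\eG(dz)=\sum_kf(x\pi_k)\leq\eE f(x).
  \]

  Now let $\eE\in\cE_A^{n+m}$, and let $P(v)$ be its vector of probabilities of reaching the node $v$. For $0\leq t\leq n$, set
  \[
    S_t:=\sum_{v\text{ at time }t}\eG w_{n-t}\big(P(v)\big).
  \]
  Inequality~\eqref{eq:intertwine}, applied at each node with $x=P(v)$, shows $S_t\leq S_{t+1}$. Moreover, $w_n(\one)\leq\eG w_n(\one)=S_0$, and $S_n\leq\eE w_0(\one)$ by~\eqref{eq:produce}.
\end{proof}

For a market $B$ and $N\geq1$ we introduce the dynamic programming operator
\[
  T_N^Bf(x):=\max_v\min_{\eF\in\cE^N_B(v)}\eF f(x),\qquad f\in\cK.
\]
It maps $\cK$ into itself. Indeed, it preserves homogeneity and the Lipschitz constant for the $\ell^1$-norm. The minimum is subadditive because, by convexity of $\cP_i^N(v)$, any $x_iP_i+x_i'P_i'$ can be written as $(x_i+x_i')P_i''$. Since selections can be chosen separately at different nodes, backward induction gives
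\begin{equation}\label{eq:bellman}
  \min_{\eF\in\cE^{nN}_B}\eF f(\one)\leq(T^B_N)^nf(\one).
\end{equation}

Proposition~\ref{pr:lag} needs one list $\eF_1,\dots,\eF_r$ that serves at all nodes of $B$. The next lemma removes the dependence on the node.

\begin{Lemma}\label{le:stock}
  Let $B$ be a market, let $\eC$ be a positive experiment with $\oH^B_1<R(\eC)$ on $\Sigma$, and let $\vartheta>1$. For all sufficiently large $N$, every node of $B$ admits an $N$-step selection which is a garbling of $\eC^{\lfloor\vartheta N\rfloor}$.
\end{Lemma}

\begin{proof}
  Let $b=1,\dots,\bar b$ be the types of $B$ and let $B^b$ be the market in which all nodes have type $b$. As $\Sigma$ is compact, there are finitely many positive one-step selections $\eF_j$ of type $b$ with $\min_jR(\eF_j)<R(\eC)$ on $\Sigma$. We apply Proposition~\ref{pr:lag} with $w_t=(T_1^{B^b})^tf$, taking for $A$ the independent repetition of $\eC$. Together with~\eqref{eq:bellman} and Proposition~\ref{pr:duality}, this yields $m$ such that for all $n$ and $b$ there is an $n$-step selection $\eE_b$ in $B^b$ with $\eE_b\preceq\eC^{n+m}$. Fix $n$ with $(n+m)/n<\vartheta$. We call an outcome of $\eE_b$ a \emph{word} of type $b$; it consists of $n$ letters.

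  Starting from any node of $B$, we generate a path from independent samples of $\eC$ as follows. At a node of type $b$, we read the next unread letter of the current word of type $b$ and move to the corresponding successor. If there is no unread letter, we first create a new word of type $b$ by garbling $n+m$ fresh samples of $\eC$. This procedure does not depend on $i\in I$. In $N$ steps it creates at most $N/n+\bar b$ words, so for large $N$ it uses at most $\lfloor\vartheta N\rfloor$ samples.

  Under the index $i$, the probability of a path is the product, over the words created, of the probabilities of the prefixes that were read. Hence the transition law at a node $v$ of type $b$ is the conditional law under $\eE_b$ of one letter given the preceding ones. It belongs to $\cP_i(v)$. The laws of the path therefore form an $N$-step selection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
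  For each $\sigma$ there are a rational $\varrho'\in(0,\varrho)$ and an integer $N_0$ with $\oH^B_{N_0}(\sigma)<\varrho'\uH^A_{N_0}(\sigma)$. This inequality persists in a neighborhood of $\sigma$, for larger $\varrho'$, and for multiples of $N_0$. By compactness, one choice of $\varrho'=a/b<\varrho$ and $N_0$ serves for all $\sigma$. Then
  \[
    \oH^B_{bN_0}\leq b\,\oH^B_{N_0}<a\,\uH^A_{N_0}\leq\uH^A_{aN_0}\quad\text{on }\Sigma.
  \]
  We group $aN_0$ periods of $A$ into one, and $bN_0$ periods of $B$. In the new units,
  \[
    0\leq\oH^B_1<\uH^A_1\quad\text{on }\Sigma.
  \]

  Fix $\vartheta>1$ with $\vartheta^3\varrho'<\varrho$. By compactness there are positive one-step selections $\eC_1,\dots,\eC_r$ at nodes of $A$ such that $\min_jR(\eC_j)<\vartheta\uH^A_1$ on $\Sigma$. Each of them satisfies $R(\eC_j)\geq\uH_1^A>\oH_1^B$. Choose $N$ so large that Lemma~\ref{le:stock} applies to all $\eC_j$ and that $N':=\lceil\vartheta^2N\rceil\leq\vartheta^3N$. With $\eF_j:=\eC_j^{\lfloor\vartheta N\rfloor}$ we obtain
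  \[
    T^B_Nf\leq\min_j\eF_jf\quad\text{for }f\in\cK,\qquad
    \min_jR(\eF_j)<\vartheta^2N\,\uH^A_1\leq\uH^A_{N'}\quad\text{on }\Sigma.
  \]
  We apply Proposition~\ref{pr:lag} to $A$, with $N'$ periods grouped into one, and to $w_t=(T^B_N)^tf$. By~\eqref{eq:bellman} and Proposition~\ref{pr:duality}, there is $m$ such that
  \[
    A_{(t+m)N'}\succeq B_{tN}\quad\text{for all }t\geq1.
  \]
  In the original units this shows, for some constant $C$, that $A_{n'}\succeq B_n$ whenever $n'\geq\vartheta^3\varrho'n+C$. The claim follows since $\vartheta^3\varrho'<\varrho$.
\end{proof}

\section{Applications}\label{se:applications}

\subsection{The Exchange Rate between Two Markets}

Let $\nu(n)$ be the least $n'$ with $A_{n'}\succeq B_n$. This is the time needed in $A$ to compensate every investor for $n$ periods in $B$.

\begin{Cor}\label{co:rate}
  Suppose that $A$ and $B$ have rates and that $h^A>0$ on $\Sigma$. Then
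  \[
    \lim_{n\to\infty}\frac{\nu(n)}n=\max_{\sigma\in\Sigma}\frac{h^B(\sigma)}{h^A(\sigma)}.
  \]
\end{Cor}

\begin{proof}
  A rate is both an infimum and a supremum of continuous functions. Hence it is continuous and the maximum is attained. Apply Theorem~\ref{th:main}(i) for $\varrho$ above the maximum and Theorem~\ref{th:main}(ii) for $\varrho$ below it.
\end{proof}

We call a market a \emph{factor model} if its nodes are labeled by finitely many states, the subtree at a node depends only on its state, and every node has successors in all states.

\begin{Lemma}\label{le:factor}
  A factor model has a rate if, for each $i\in I$, one of the following holds:
  \begin{enumerate}
    \item every element of every $\cP_i(v)$ gives positive mass to each state;
    \item for every $v$ and every state, some element of $\cP_i(v)$ is concentrated on that state.
  \end{enumerate}
\end{Lemma}

Condition~(i) holds for a model without ambiguity and for the prices in a complete market. Condition~(ii) describes prices when the factor is entirely unspanned.

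\begin{proof}
  Fix $\sigma=(k,\gamma,\lambda)$. We show that $o_n:=\oH_n(\sigma)-\uH_n(\sigma)$ is bounded; the constants $c,C>0$ may depend on $\sigma$. We use~\eqref{eq:DP} with one initial step. It implies $\uH_n\leq H_{n+1}(v)\leq\oH_n+C$.

  If $\lambda<0$, a fixed positive selection gives $H_{n+1}(v)\leq\uH_n+C$. The same bound holds if $\lambda\geq0$ and $k$ satisfies~(ii). Indeed, keep the $P_j$, $j\neq k$, fixed and positive, and let $P_k$ approach a law concentrated on a state where $H_n$ is minimal. Then $X\leq C$, and $X\to-\infty$ on the other states. In both cases $o_{n+1}\leq C$.

  If $\lambda\geq0$ and $k$ satisfies~(i), then $M^{P_k}_\lambda\geq E_{P_k}$ and $E_{P_k}[X]\geq0$ yield $H_{n+1}(v)\geq\uH_n+c\,o_n$. Hence $o_{n+1}\leq(1-c)o_n+C$.
\end{proof}

\subsection{Additive Measures of Market Quality}

A \emph{block} is a single period of a market; by grouping periods, this includes any market with a finite horizon. For blocks $A$ and $B$, we write $A\succeq B$ for $A_1\succeq B_1$ and $H^A$ for the one-step profile. Let $AB$ be the block in which each outcome of $A$ is followed by a copy of $B$. Then $H^{AB}=H^A+H^B$ by~\eqref{eq:DP}.

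The last result characterizes the opportunity profile by two axioms. For simple hypotheses, representations of this kind are given in~\cite[Theorem~2]{MPST} and~\cite{Haapasalo}. We follow the strategy of~\cite{MPST}.

\begin{Cor}\label{co:index}
  Fix $I$. A real function $\Psi$ on blocks satisfies
  \[
    \Psi(AB)=\Psi(A)+\Psi(B)\qquad\text{and}\qquad A\succeq B\ \Longrightarrow\ \Psi(A)\geq\Psi(B)
  \]
  if and only if $\Psi(A)=\int_\Sigma H^A(\sigma)\,\mu(d\sigma)$ for a finite Borel measure $\mu$ on $\Sigma$.
\end{Cor}

\begin{proof}
  The proof of Theorem~\ref{th:main}(ii) shows that $A\succeq B$ implies $H^A\geq H^B$. This gives the ``if'' part.

  Conversely, let $C$ be a block given by a single positive experiment with pairwise distinct laws. Then $H^C>0$ on $\Sigma$, by H\"older's inequality for $\lambda<0$ and monotonicity in $\lambda$. If $H^A\geq H^B$, then $H^{A^jC}>H^{B^j}$ for each $j$. By Theorem~\ref{th:main}, $(A^jC)^n\succeq(B^j)^n$ for large $n$, and so $j\Psi(A)+\Psi(C)\geq j\Psi(B)$. Letting $j\to\infty$ shows $\Psi(A)\geq\Psi(B)$.

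  Consequently, $(H^A-H^B)/n\mapsto(\Psi(A)-\Psi(B))/n$ is a well-defined, positive, $\mathbb{Q}$-linear functional on the rational span of the profiles in the space of continuous functions on $\Sigma$. This span contains the strictly positive function $H^C$. Hence the functional is bounded and extends to a positive linear functional on the closure, and then to the whole space by the M.~Riesz extension theorem. The Riesz representation theorem yields $\mu$.
\end{proof}

\appendix

\section{Continuity of the Profile}

The sets of martingale measures and of priors may contain laws with zeros. The following lemma allows us to work with positive experiments throughout.

\begin{Lemma}\label{le:noise}
  Let $\cE=\prod_{i\in I}\cP_i$, where each $\cP_i$ is a compact convex set of laws on a finite set and contains a strictly positive law $P_i^\circ$. Define
  \[
    H(\sigma):=\inf_{\eE\in\cE\text{ positive}}R_\sigma(\eE),\qquad
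    H_\eps(\sigma):=\min_{\eE\in\cE}R_\sigma(\eE^{(\eps)}).
  \]
  Then $H$ is continuous and $H_\eps\uparrow H$ uniformly on $\Sigma$ as $\eps\downarrow0$.
\end{Lemma}

\begin{proof}
  By joint continuity of $R$, the function $H_\eps$ is continuous and $H$ is upper semicontinuous. By monotonicity under garbling, $H_\eps$ increases to a limit $H_0\leq H$. It suffices to show $H_0\geq H$, as then $H$ is continuous and Dini's theorem applies.

  Fix $\sigma$. Choose $\eps_n\downarrow0$ and minimizers $\eE_n$ such that $\eF_n:=\eE_n^{(\eps_n)}$ converges to some $\eE=(P_i)\in\cE$. Let $\eta\in(0,1)$ and $\eE^\circ:=(P_i^\circ)$.

  Suppose first that $\lambda<\infty$. The laws $(1-\eta)P_i+\eta P_i^\circ$ form a positive element $\eE'$ of $\cE$. It is the limit of the analogous mixtures of $\eF_n$ and $\eE^\circ$. Convexity of $f_\sigma$ gives
  \[
    \eE'f_\sigma(\one)\leq(1-\eta)\lim_n\eF_nf_\sigma(\one)+\eta\,\eE^\circ f_\sigma(\one).
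  \]
  Letting $\eta\to0$ yields $H(\sigma)\leq H_0(\sigma)$.

  If $\lambda=\infty$, passing to the limit gives $P_k\leq e^{H_0(\sigma)}\prod_jP_j^{\gamma_j}$, where $0^0:=1$. Set $P_k':=(1-\eta^2)P_k+\eta^2P_k^\circ$ and $P_j':=(1-\eta)P_j+\eta P_j^\circ$ for $j\neq k$. This is a positive element of $\cE$. With $c:=\min_{i,\omega}P_i^\circ(\omega)$,
  \[
    e^{H(\sigma)}\leq\max_\omega\frac{P_k'(\omega)}{\prod_jP_j'(\omega)^{\gamma_j}}\leq\frac{e^{H_0(\sigma)}}{1-\eta}+\frac\eta c,
  \]
  and again we let $\eta\to0$.
\end{proof}

\end{document}
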